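# Networks of Bandits that Keep their Best Arm Anonymous

Claude

*Autonomous unpublished manuscript*

**Abstract.** $N$ players, drawn at random with known probabilities $p_1\le\dots\le p_N$, must all find an $\epsilon$-approximation of the best of $K$ arms with probability $1-\delta$. They share no secret, and an adversary sees every message and every activation. We ask how long the task takes if this adversary must be unable to name the best arm with probability above $1/L$. For $\epsilon,\delta\le 1/8$ and $2\le L\le K/2$, we show that the optimal number of draws is
$$\Theta\left(\frac1{\epsilon^2}\left[K\ln\frac1\delta+\max_{n\le N}\frac{L\ln(1+n)+\ln(1/\delta)}{p_n}\right]\right).$$
The first term is the cost without privacy. The second is governed by the least active players, and it implies that enlarging a uniform network eventually increases the work of each player. The lower bound allows any amount of interaction. It is matched by Shortlist Median Elimination, which publishes short random lists containing a good arm. For large networks facing one good Bernoulli arm among identical ones, we also find the leading constant.

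**Keywords:** privacy, distributed algorithm, multi-armed bandits, best arm identification, maximal leakage, sample complexity.

## 1 Introduction

### 1.1 Motivation

Féraud [1] proposed to protect end-users by running bandit algorithms on the edge of the network. Rewards stay with the players, and only votes and eliminated arms cross the core network. The design does not rely on encryption, since intercepted traffic can be stored and deciphered later.

Individual events are thus never transmitted, but the conclusion drawn from them is. Whoever reads the eliminations learns which arms remain. All players in that model have the same mean rewards, so the best arm is the preferred option of every group of users.

Can the players help each other without giving this option away? In the spirit of $k$-anonymity [2], we require the best arm to stay hidden among $L$ arms, and we determine the cost of this requirement.

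### 1.2 Related works

A single player needs $\Theta(K\epsilon^{-2}\ln(1/\delta))$ pulls [3, 4]. The gain from collaboration with limited communication is studied in [5, 6]. Our use of a random subset of arms for each player comes from [5].

The closest works are [7] and [8]. The $(\epsilon,\eta)$-privacy of [7] limits the ability to identify a good arm from the messages of *one* player. It gives no guarantee against an adversary who reads all the messages and counts the votes. The algorithms of [8] address this notion and differential privacy. Homomorphic encryption is used for best arm identification in [9].

In [10, 11], a single learner hides its target from an adversary who observes its queries. The criterion of a success probability at most $1/L$ appears in [10]. In our setting the pulls are hidden and the conversation is observed.

Public discussion can produce secrets [12], and can let all parties compute a function whose value stays concealed [13]. Those results concern long sequences of correlated observations, whereas we have one unknown arm and adaptive sampling. The recent work [14] proves that certain one-way distributed tests cannot hide the underlying distribution from a server without a shared key. We know of no earlier tight bound for the problem studied here.

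We use maximal leakage [15], and the product structure of transcripts together with the Hellinger distance, as in [16, 17]. Isolating one player by simulating all the others is in the spirit of parallel repetition proofs [18].

### 1.3 Our contribution

Section 2 defines the problem and proves the lower bound (Theorem 1). Its main part says that any group of $r$ players contains one who needs $\Omega(L\epsilon^{-2}\ln(1+r))$ activations, however well informed the rest of the network is.

Section 3 gives an algorithm that matches this bound up to a universal constant (Theorem 2). Its guarantee also covers adversaries with side information about the labels.

Section 4 considers two known Bernoulli laws and players who take turns. In a regime where $N$ and $L$ grow, the optimal number of pulls per player is asymptotic to $L\ln N$ divided by a Kullback–Leibler divergence (Theorem 3).

## 2 Problem setting

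An *instance* consists of $K$ reward distributions on $[0,1]$, with means $\mu_k$ and maximal mean $\mu^*$. It is the same for all players, and rewards are independent.

At each of $T$ steps, player $n$ is drawn with probability $p_n$, independently of the past. The values $0<p_1\le\dots\le p_N$ are known. The active player may pull one arm, and any finite number of bits may be exchanged between steps. At the end, each player privately outputs an arm.

**Assumption 1 (public network).** The *transcript* $\pi$ consists of all messages and the sequence of active players. It is seen by the players and the adversary, and it determines who speaks next. The set of possible transcripts is finite, but arbitrarily large.

**Assumption 2 (no shared secret).** The players have independent private coins. Pulls, rewards and outputs are private, and the adversary observes nothing but the transcript.

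A synchronization server receives no rewards, so any player can perform its role.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, with probability at least $1-\delta$ all $N$ outputs have mean at least $\mu^*-\epsilon$.

**Definition 2.** Take an instance with a unique best arm, and permute its labels uniformly at random. For an integer $L$, an algorithm is *$L$-anonymous* if, for every such instance, no function of $\pi$ equals the label of the best arm with probability above $1/L$.

**Definition 3.** Let $\mathbb P_{\sigma\nu}$ be the law of the transcript when the instance $\nu$ is relabelled by the permutation $\sigma$. The *leakage* of the algorithm is
$$\Lambda=\sup_\nu\sum_\pi\max_\sigma\mathbb P_{\sigma\nu}(\pi).$$

Its logarithm is the maximal leakage of [15], whose basic property we recall.

**Proposition 1.** *For any prior on $\sigma$ and any function $f$, seeing $\pi$ multiplies the best probability of guessing $f(\sigma)$ by at most $\Lambda$. In particular, $\Lambda\le K/L$ implies $L$-anonymity.*

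*Proof.* A guess $g(\pi)$ succeeds with probability at most $\sum_\pi\max_\sigma\mathbb P_{\sigma\nu}(\pi)\Pr[f(\sigma)=g(\pi)]$, where $\Pr$ is the prior. ∎

Set
$$T_0=\frac1{\epsilon^2}\left[K\ln\frac1\delta+\max_{n\le N}\frac{L\ln(1+n)+\ln(1/\delta)}{p_n}\right].$$

**Theorem 1.** *There is a universal $c>0$ such that, for $\epsilon,\delta\le1/8$ and $2\le L\le K$, every $(\epsilon,\delta)$-correct and $L$-anonymous algorithm has $T\ge cT_0$.*

One might argue that a player with uninformative rewards knows no more than the adversary. The following toy situation shows why this is not enough.

Label the arms by the vectors of $(\mathbb Z/q\mathbb Z)^N$ with sum zero. Suppose that all players know the best arm except one, who is chosen secretly and uniformly. Each informed player $n$ publishes coordinate $n$, and the uninformed player publishes a random value. That player then recovers the best arm, while the adversary succeeds with probability only $1/q+(1-1/q)/N$. Knowing who is uninformed is itself a useful secret, and the proof must limit its value.

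### Notation for the lower bound

Let $B_0,B_1$ be Bernoulli laws with means $0<\beta_0<\beta_1<1$, and let $D=\mathrm{KL}(B_0\|B_1)$. In *instance $k$*, arm $k$ has law $B_1$ and the others have law $B_0$. In *instance $0$*, all arms have law $B_0$.

Under $\mathbb P$, the algorithm runs on instance $\theta$, which is uniform in $\{1,\dots,K\}$. In Lemmas 1–3, the algorithm is $L$-anonymous on this family, and the event $\mathcal C$ that all players output $\theta$ has probability at least $1-\delta$.

We place the whole activation sequence at the start of the transcript, and let $t_n$ be the expected number of activations of player $n$. The lemmas hold for any activation sequence independent of $\theta$, the rewards and the coins, including a fixed one.

A *view* $\omega$ of a player lists its pulls, rewards and output. Suppose player $n$ faces instance $k$ and is fed the activations and the other players' messages from $\pi$. Let $q_n(\pi,\omega\mid k)$ be the probability that it has view $\omega$ and sends its own messages of $\pi$. Put $q_n(\pi\mid k)=\sum_\omega q_n(\pi,\omega\mid k)$. By Assumption 2, the law of a run is the product of the players' factors and the probability of the activations.

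Let $\bar q_n(\pi)$ be the product, over the messages of player $n$, of their $\mathbb P$-probabilities given the preceding transcript. Define
$$x_n(k)=\frac{q_n(\pi\mid k)}{\bar q_n(\pi)},\qquad w(k)=\mathbb P(\theta=k\mid\pi)=\frac1K\prod_{n}x_n(k).$$
These are positive on every possible transcript, since $B_0$ and $B_1$ have the same support. Anonymity gives
$$\mathbb E\,w(\theta)=\mathbb E\sum_kw(k)^2\le\mathbb E\max_kw(k)\le\frac1L.\tag{1}$$

To *simulate* a player means to draw each of its messages from its $\mathbb P$-law given the preceding transcript. For a set $U$ of players, let $H_U(k)$ be the run in which the players of $U$ face instance $k$ and the others are simulated. Its transcript has law $\mathbb P(\pi)X_U(k)$, where $X_U(k)=\prod_{n\in U}x_n(k)$.

The first lemma bounds the information published by a group. The bound depends neither on $K$ nor on the activity of the other players.

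**Lemma 1.** *With $t_U=\sum_{n\in U}t_n$,*
$$\sum_{n\in U}\mathbb E\ln x_n(\theta)\le2\ln\left(1+\sqrt{Dt_U/L}\right).$$

*Proof.* Put $d(k)=\sqrt{X_U(k)}-\sqrt{X_U(0)}$. Then $\mathbb E\,d(k)^2$ is the squared Hellinger distance between the transcripts of $H_U(0)$ and $H_U(k)$, so it is at most their Kullback–Leibler divergence. By data processing and the chain rule, this is at most $D$ times the expected number of pulls of arm $k$ in $H_U(0)$. Hence $\sum_k\mathbb E\,d(k)^2\le Dt_U$.

Cauchy–Schwarz and (1) give
$$\mathbb E|d(\theta)|=\mathbb E\sum_kw(k)|d(k)|\le\sqrt{Dt_U/L}.$$
Since $\mathbb EX_U(0)=1$, we obtain $\mathbb E\sqrt{X_U(\theta)}\le1+\sqrt{Dt_U/L}$. Jensen's inequality concludes. ∎

In a large group, some players see the best arm behave like an ordinary arm for a long time. The next lemma selects these players by a likelihood ratio.

**Lemma 2.** *Let $U$ consist of $r$ players with $t_n\le t$, and let $m\ge0$ be an integer. Let $z:\{0,1\}^m\to\mathbb R$ satisfy $0\le z\le B_0^{\otimes m}/B_1^{\otimes m}$, and let $z_1,z_2$ be its first two moments under $B_1^{\otimes m}$. Then*
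$$\sqrt{\frac1L\left(1+\frac t{m+1}\right)}\ \ge\ z_1-\delta-\sqrt{\frac{z_2-z_1^2}{r}}-2\sqrt{\frac{z_2}{r}\ln\left(1+\sqrt{\frac{rtD}{L}}\right)}.\tag{2}$$

*Proof.* Draw in advance the sequence of rewards that each player would receive from each arm. Let $Z_n$ be the value of $z$ on the first $m$ rewards of arm $\theta$ for player $n$. The $Z_n$ are independent, with moments $z_1\le1$ and $z_2$.

*Step 1: one player.* Fix $n\in U$, and consider the joint law of $\theta$, $\pi$, and the coins and reward sequences of player $n$. Simulating all the other players multiplies this law by
$$\prod_{j\ne n}\frac1{x_j(\theta)}=\frac{x_n(\theta)}{Kw(\theta)}.$$
Therefore
$$\mathbb E\left[\mathbf 1_{\mathcal C}\frac{Z_nx_n(\theta)}{w(\theta)}\right]\le\sum_k\mathbb E_{H_{\{n\}}(k)}\big[Z_n\mathbf 1\{n\text{ outputs }k\}\big].$$

By the bound on $z$, the $k$-th term is at most the probability of outputting $k$ in a modified run, where the first $m$ rewards of arm $k$ have law $B_0$. This run can be coupled with $H_{\{n\}}(0)$ until arm $k$ is pulled for the $(m+1)$-th time. So the term is at most the probability, in $H_{\{n\}}(0)$, that $k$ is output or is pulled more than $m$ times. Summing over $k$ gives
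$$\mathbb E\left[\mathbf 1_{\mathcal C}\frac{Z_nx_n(\theta)}{w(\theta)}\right]\le1+\frac t{m+1}.\tag{3}$$

*Step 2: averaging.* Put
$$V=\frac1r\sum_{n\in U}Z_nx_n(\theta),\qquad\bar Z=\frac1r\sum_{n\in U}Z_n,\qquad R=\frac1r\sum_{n\in U}Z_n\big(1-x_n(\theta)\big)_+.$$
By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{\mathcal C}\sqrt V]^2\le\mathbb E[\mathbf 1_{\mathcal C}V/w(\theta)]\;\mathbb E\,w(\theta).$$
By (1) and (3), $\mathbb E[\mathbf 1_{\mathcal C}\sqrt V]$ is thus at most the left side of (2).

On the other hand $V\ge\bar Z-R$, so $\sqrt V\ge\min(V,1)\ge z_1-|\bar Z-z_1|-R$. As $\min(V,1)\le1$, it follows that
$$\mathbb E[\mathbf 1_{\mathcal C}\sqrt V]\ge z_1-\delta-\sqrt{(z_2-z_1^2)/r}-\mathbb ER.$$

*Step 3: the remainder.* The variable $1/x_n(\theta)$ is the density of the run in which only player $n$ is simulated, so it has mean $1$. For all $x>0$,
$$\ln x+\frac1x-1\ge\frac12(1-x)_+^2.$$
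Indeed, the left side is nonnegative, and for $x\le1$ it equals $\int_x^1(1-u)u^{-2}du$. Hence $\mathbb E(1-x_n(\theta))_+^2\le2\,\mathbb E\ln x_n(\theta)$. By Cauchy–Schwarz and Lemma 1,
$$(\mathbb ER)^2\le\frac{z_2}r\sum_{n\in U}\mathbb E\big(1-x_n(\theta)\big)_+^2\le\frac{4z_2}r\ln\left(1+\sqrt{rtD/L}\right).\qquad∎$$

For the rest of this section, take $\beta_0=1/2$, $\beta_1=1/2+2\epsilon$ and $\kappa=24\epsilon^2$. Only the best arm is then an acceptable output. The log-likelihood ratio $\ln(B_1/B_0)$ takes the values $\ln(1\pm4\epsilon)$. For $\epsilon\le1/8$, its variance and the absolute value of its mean are at most $\kappa$ under both laws. In particular $D\le\kappa$. Also,
$$\mathbb E_{B_1}(B_0/B_1)^2=(1-16\epsilon^2)^{-1}\le e^\kappa.$$
We will use the standard consequence of data processing that, for any event $A$,
$$\mathrm{KL}(Q\|Q')\ge Q(A)\ln\frac1{Q'(A)}-\ln2.\tag{4}$$

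**Lemma 3.** *If $L\ge2$ and $\delta\le1/8$, every player satisfies $\kappa t_n+\sqrt{2\kappa t_n}\ge\frac1{24}\ln\frac1\delta$.*

*Proof.* Given $\pi$, draw $\theta'$ from $w$, independently of everything else. Let $\omega$ be the view of player $n$. Let $Q$ be the law of $(\theta,\theta',\pi,\omega)$, and $Q'$ that of $(\theta',\theta,\pi,\omega)$. Then
$$Q(k,k',\pi,\omega)=\mathbb P(\pi)\,w(k)\,w(k')\,\frac{q_n(\pi,\omega\mid0)\,e^{\ell_k}}{q_n(\pi\mid k)},$$
where $\ell_k$ is the sum of $\ln(B_1/B_0)$ over the rewards of arm $k$ in $\omega$. Given $\pi$, the variables $\theta$ and $\theta'$ have the same law. The denominators therefore cancel in expectation, and
$$\mathrm{KL}(Q\|Q')=\mathbb E[\ell_\theta-\ell_{\theta'}].$$

Given $\theta$, write $\ell_k$ as a drift plus a martingale $M_k$. The drift is at most $\kappa$ in absolute value per pull of arm $k$, and $\mathbb E\sum_kM_k^2\le\kappa t_n$. Since $M_\theta-M_{\theta'}\le(2\sum_kM_k^2)^{1/2}$, the divergence is at most $\kappa t_n+\sqrt{2\kappa t_n}$.

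Let $A$ be the event that the output equals the first coordinate and differs from the second. By (1), $\mathbb P(\theta=\theta')\le1/2$. So $Q(A)\ge3/8$, while $Q'(A)\le\delta$. Apply (4) and use $\ln2\le\frac13\ln\frac1\delta$. ∎

*Proof of Theorem 1.* It suffices to bound the three terms separately. Here $t_n=Tp_n$.

*The term $K\ln(1/\delta)$.* This is the usual argument [4]. On instance $0$, at least $K-1$ arms are each output by player 1 with probability at most $1/2$. One of them, say $k$, receives at most $T/(K-1)$ pulls in expectation. Comparing instances $0$ and $k$ by (4) gives $\kappa T/(K-1)\ge\frac16\ln\frac1\delta$.

*The term $\ln(1/\delta)/p_n$.* Since $\ln(1/\delta)\ge2$, Lemma 3 gives $\kappa Tp_n=\Omega(\ln(1/\delta))$.

*The term $L\ln(1+r)/p_r$.* Let $U=\{1,\dots,r\}$, $t=Tp_r$, $c_0=10^{-5}$ and $g=c_0\ln(1+r)$. Suppose that $t\le Lg/(16\kappa)$. Apply Lemma 2 with $m=\lfloor g/\kappa\rfloor$ and $z=B_0^{\otimes m}/B_1^{\otimes m}$, so that $z_1=1$ and $z_2\le e^g$.

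The left side of (2) is at most $\sqrt{1/2+1/16}=3/4$. Using $\ln(1+u)\le u$, the right side is at least
$$\frac78-\left(\frac{e^g-1}r\right)^{1/2}-\left(\frac{ge^{2g}}r\right)^{1/4}.$$
Bernoulli's inequality gives $e^g-1\le c_0r$ and $ge^{2g}\le e^{3g}-1\le3c_0r$. The right side therefore exceeds $0.79$, a contradiction. Hence $Tp_r>c_0L\ln(1+r)/(16\kappa)$. ∎

## 3 Shortlist Median Elimination

### 3.1 Algorithm description

The most active players first elect a leader, without naming any arm. The leader hides its arm in a public list, which every player searches alone.

Searching one list to full confidence would cost order $L\epsilon^{-2}\ln(1/\delta)$ pulls, which is too much. So a player who fails may complain, and the leader then halves the list. Complaints are rare enough to cost little anonymity.

Assume $\epsilon,\delta\le1/8$ and $2\le L\le K/2$, and put $\alpha=\epsilon/8$. We use two subroutines, always on fresh pulls.

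- $\mathrm{ME}(S,\eta)$ is Median Elimination [3] on an ordered list $S$, with ties broken by position. With probability at least $1-\eta$, it returns an arm within $\alpha$ of the best arm of $S$. It uses $O(|S|\alpha^{-2}\ln(2/\eta))$ pulls, which we pad to a fixed number.
- $\mathrm{Est}(k,\eta)$ pulls arm $k$ exactly $\lceil\ln(2/\eta)/(2\alpha^2)\rceil$ times. It replaces each reward $y$ by a Bernoulli variable of mean $y$, and returns the average. By Hoeffding's inequality, the result is within $\alpha$ of $\mu_k$ with probability at least $1-\eta$. We then call it *accurate*.

In a *poll*, the players say in turn whether they complain, and the poll stops at the first complaint. A poll thus has $N+1$ possible outcomes. Set
$$J=\lceil\log_2 2L\rceil,\quad L_j=\left\lceil\frac{2L}{2^j}\right\rceil,\quad s_n=\frac1{n(n+1)},\quad b_n=4p_n\ln\frac2\delta,\quad\eta_0=\frac{\delta}{8L(N+1)^{J+2}}.$$
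Note that $L_J=1$ and $\sum_ns_n\le1$.

**Algorithm 1: Shortlist Median Elimination**

1. **Election.** Each player $n>N/2$ privately draws a uniformly random ordered list $A_n$ of $\lceil K\min(1,b_n)\rceil$ distinct arms. It computes $a_n=\mathrm{ME}(A_n,e^{-\max(1,b_n)})$ and publishes only $v_n=\mathrm{Est}(a_n,\eta_0)$. The first player with the largest $v_n$ is the leader. Write $a$ and $v$ for its arm and its estimate.
2. **Rounds** $j=0,1,\dots,J$.
   - The leader publishes a set $S_j$, uniform among the subsets of $S_{j-1}$ of size $L_j$ that contain $a$. Here $S_{-1}$ is the set of all arms.
   - If $j=J$, all players output $a$ and stop.
   - Each player computes $k_n=\mathrm{ME}(S_j,s_n/16)$ and $\mathrm{Est}(k_n,s_n/(16L))$.
   - A poll is held, in which a player complains if its estimate is below $v-3\alpha$. After a complaint, the next round starts. Otherwise, go to step 3.
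3. **Final test.** Each player computes $\mathrm{Est}(k_n,\delta s_n/(16L))$. A poll is held with threshold $v-5\alpha$. After a complaint, the leader publishes the list $\{a\}$ and all players output $a$. Otherwise, each player outputs $k_n$.

The election, each round and the final test are called *stages*. A stage waits until all players have made their pulls, and unneeded activations are ignored. We first analyze the algorithm without a deadline.

### 3.2 Analysis of the algorithm output

**Lemma 4.** *With probability at least $1-3\delta/4$, all outputs have mean at least $\mu^*-\epsilon$.*

*Proof.* Consider a player $n>N/2$. If $b_n\le1$, its list contains a best arm with probability at least $b_n$, and ME then succeeds with probability at least $1/2$. If $b_n>1$, its list contains all arms. In both cases, $\mu_{a_n}<\mu^*-\alpha$ has probability at most $e^{-b_n/2}$. These events are independent and $\sum_{n>N/2}p_n\ge1/2$, so they all occur with probability at most $\delta/2$.

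The estimates of the election and of the final test are all accurate except with probability $N\eta_0+\delta/16\le\delta/4$.

Outside these failure events, $v\ge\mu^*-2\alpha$ and $\mu_a\ge\mu^*-3\alpha$. An arm that passes the final test has mean at least $v-6\alpha\ge\mu^*-\epsilon$. ∎

### 3.3 Analysis of the leakage

**Lemma 5.** *The algorithm has leakage $\Lambda\le K/L$, with or without a deadline.*

*Proof.* Each stage uses fixed numbers of pulls. The contents of the messages are therefore independent of the activations, and together they determine the timing. A deadline only truncates the transcript, which cannot increase $\Lambda$.

It is thus enough to consider $(Y,o,\mathbf S)$, where $Y=(v_n)_{n>N/2}$, $o$ is the sequence of poll outcomes, and $\mathbf S$ is the chain of published lists.

*The election.* Let $G=\{\mu_a\ge v-\alpha\}$. The lists $A_n$ are uniform and private, so the joint law of $(Y,\mathbf 1_G)$ does not depend on the labelling $\sigma$. Moreover $\Pr(G^c)\le N\eta_0$.

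*The lists.* The sequence $o$ determines the number and sizes of the lists. Let $L(o)$ be the size of the last one, and $M(o)$ the number of chains with these sizes. A fraction $L(o)/K$ of these chains have $a$ in their last list, and the leader chooses uniformly among them. So the product of the conditional probabilities of its choices is at most $K/(L(o)M(o))$.

*The polls.* Condition on everything before the pulls of a round. We have two bounds.

- On $G$, a complaint of player $n$ in this round requires ME to fail or its estimate to be inaccurate. Otherwise $\mu_{k_n}\ge\mu_a-\alpha\ge v-2\alpha$, and the estimate is at least $v-3\alpha$. The probability is therefore at most $s_n/8$.
- A quiet round followed by a complaint of player $n$ in the final test requires two estimates of $\mu_{k_n}$ to differ by more than $2\alpha$. The probability is at most $s_n/(8L)$.

Let $\varphi(o)$ be the product of these bounds over the complaints in $o$. For every $\sigma$,
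$$\mathbb P_{\sigma\nu}(Y,o,\mathbf S)\le\big[\Pr(Y)\varphi(o)+\Pr(Y,G^c)\big]\frac K{L(o)M(o)}.$$
There are at most $J+1$ polls, hence at most $(N+1)^{J+1}$ sequences $o$. We sum over transcripts, grouping the sequences by the number $j$ of complaints made in the rounds:
$$\frac\Lambda K\le\sum_{j\ge0}8^{-j}\left(\frac{2^j}{2L}+\frac1{8L}\right)+N\eta_0(N+1)^{J+1}\le\frac1L\left(\frac23+\frac17+\frac18\right)<\frac1L.\qquad∎$$

### 3.4 Analysis of the number of pulls per player

**Lemma 6.** *Up to a factor $O(\epsilon^{-2})$, the number of pulls of player $n$ is at most:*

- *$Kp_n\ln(1/\delta)+L\ln(1+n)+\ln(1/\delta)$ in the election;*
- *$(L_j+\ln L)\ln(1+n)$ in round $j$;*
- *$L\ln(1+n)+\ln(1/\delta)$ in the final test.*

*Moreover, $\sum_{j<J}(L_j+\ln L)=O(L)$.*

*Proof.* In the election, $|A_n|\max(1,b_n)\le2Kb_n+1$. Only players $n>N/2$ take part, and for them $\ln(N+1)\le2\ln(1+n)$. Since $J=O(\ln L)$, we get $\ln(2/\eta_0)=O(L\ln(1+n)+\ln(1/\delta))$.

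The other two bounds follow from $\ln(1/s_n)\le2\ln(1+n)$. The sum is at most $4L+J+J\ln L=O(L)$. ∎

### 3.5 Analysis of the number of draws of players

**Theorem 2.** *There is a universal $C$ such that the following holds for $\epsilon,\delta\le1/8$ and $2\le L\le K/2$. Stopped after $T\ge CT_0$ draws, Shortlist Median Elimination is $(\epsilon,\delta)$-correct and has leakage at most $K/L$. In particular, it is $L$-anonymous.*

*Proof.* By Lemmas 4 and 5, it suffices to show that the deadline is missed with probability at most $\delta/4$.

Consider a stage in which player $n$ needs $m_n$ pulls. By a Chernoff bound, the probability that it is drawn fewer than $m_n$ times in $u$ steps is at most $\exp(m_n-up_n/2)$. Put
$$d=\max_n\frac{2\big(m_n+\ln(1/s_n)\big)}{p_n}.$$
By a union bound, for every $x\ge0$ the stage lasts more than $d+1+2x/p_1$ steps with probability at most $e^{-x}$, whatever happened before. Its duration is thus stochastically dominated by $d+1+2\xi/p_1$, where $\xi$ is a standard exponential variable.

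At most $J+2$ stages need pulls, and by Lemma 6 their values of $d+1$ sum to $O(T_0)$. Since $\mathbb Ee^{\xi/2}=2$, a sum of $J+2$ independent copies of $\xi$ exceeds $2(J+2)+2\ln(4/\delta)$ with probability at most $\delta/4$. Finally, $(J+\ln(1/\delta))/p_1=O(T_0)$. ∎

**Corollary 1.** *Under the conditions of Theorem 2, the optimal number of draws is $\Theta(T_0)$. For uniformly drawn players, the optimal number of draws per player is*
$$\Theta\left(\frac1{\epsilon^2}\left[\frac KN\ln\frac1\delta+L\ln(1+N)+\ln\frac1\delta\right]\right).$$

For fixed $\delta$, the minimum over $N$ has order $L\epsilon^{-2}\ln(1+K/L)$. This order is reached at $N=\lceil K/L\rceil$, and the cost tends to infinity with $N$.

When $\delta\to0$ with the other parameters fixed, the speed-up factor over a single player is $\Theta(\min(N,K))$. The idea of [1], to combine many low-confidence votes into a confident decision, can therefore gain at most a factor $O(K)$ under anonymity, even for $L=2$.

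## 4 Shortlist Search for large networks

### 4.1 Algorithm description

We now fix two known Bernoulli laws $B_0,B_1$, and consider only the instances $1,\dots,K$ of Section 2. The players take turns and have $t$ pulls each. Let $t^*$ be the least $t$ for which some algorithm is $L$-anonymous on this family and, on each instance, makes all players output the best arm with probability at least $1-\delta$.

Shortlist Search uses a single list and Wald's sequential test [19].

1. Run the election with $p_n=1/N$, with a fixed $\epsilon<\min(1/8,\beta_1-\beta_0)$, and with $\eta_0$ replaced by $\delta/(4N)$.
2. The leader publishes a uniformly random set of $L$ arms containing $a$.
3. Each player goes through this list in order. It pulls the current arm until the sum of $\ln(B_1/B_0)$ over its fresh rewards is at most $-h$, where $h=\ln(8N/\delta)$, and then moves to the next arm. When its pulls run out, it outputs the current arm, or any arm if the list is exhausted.

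### 4.2 Analysis

**Theorem 3.** *Let $N\to\infty$, $L\to\infty$ and $\delta\to0$, with $\ln(1/\delta)=o(\ln N)$ and $L\le K\le NL$. Then*
$$t^*=(1+o(1))\,\frac{L\ln N}{\mathrm{KL}(B_0\|B_1)},$$
*and Shortlist Search attains this value.*

*Proof. Lower bound.* We may assume $t\le L\ln N/D$. Fix $\gamma\in(0,1/2)$, and let $m=\lfloor(1-2\gamma)\ln N/D\rfloor$ and $\rho=B_0^{\otimes m}/B_1^{\otimes m}$. Apply Lemma 2 to all $N$ players, with $z=\rho\,\mathbf 1\{\rho\le N^{1-\gamma}\}$.

By the law of large numbers, $z_1=B_0^{\otimes m}(\rho\le N^{1-\gamma})\to1$. Also $z_2\le N^{1-\gamma}$, and the logarithm in (2) is $O(\ln N)$. So the right side of (2) tends to $1$. This gives $1+t/(m+1)\ge(1-o(1))L$, hence $t\ge(1-2\gamma-o(1))L\ln N/D$. Let $\gamma\to0$.

*Upper bound.* The election takes $O(\frac KN\ln\frac1\delta+\ln\frac N\delta)=o(L\ln N)$ pulls per player. As in Lemma 4, $a$ is the best arm except with probability $3\delta/4$.

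The law of the published estimates does not depend on the labelling. Given the election, each list has probability at most $\binom{K-1}{L-1}^{-1}$. So $\Lambda\le\binom KL/\binom{K-1}{L-1}=K/L$.

Let $\ell(i)$ be the log-likelihood ratio of an arm after $i$ pulls in step 3. For the best arm, $e^{-\ell(i)}$ is a nonnegative martingale of mean $1$. A given player thus abandons this arm with probability at most $e^{-h}$.

Fix $\lambda\in(0,1)$, and let $\psi=-\ln\mathbb E_{B_0}(B_1/B_0)^\lambda>0$. For any other arm, $e^{\lambda\ell(i)+\psi i}$ is a nonnegative martingale. The time $\tau$ needed to abandon this arm is almost surely finite, and $\ell(\tau)\ge-h-c_1$, where $c_1=\max|\ln(B_1/B_0)|$. Optional stopping gives $\mathbb Ee^{\psi\tau}\le e^{\lambda(h+c_1)}$.

These times are independent across arms. By Markov's inequality, except with probability $e^{-h}$, their sum over the suboptimal arms of the list is less than
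$$u=\left\lceil\frac{L\lambda(h+c_1)+h}\psi\right\rceil=(1+o(1))\frac\lambda\psi\,L\ln N.$$
With $u$ pulls per player in step 3, the total failure probability is at most $3\delta/4+2Ne^{-h}=\delta$. Finally, $\psi/\lambda\to D$ as $\lambda\to0$. ∎

## 5 Conclusion and future works

We have determined, up to a universal constant, how long a network needs to teach a good arm to all its players while keeping the best arm $L$-anonymous. No interactive scheme improves on public shortlists by more than a constant factor. In the regime of Theorem 3, a single shortlist is optimal to first order.

The guarantee concerns the labels of the arms. Our algorithms publish an estimate of the best mean, and we do not claim differential privacy for individual rewards. Combining these requirements is a natural next step, as are unknown activation probabilities and bounds that adapt to the gaps of the instance.

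## References

1. R. Féraud. Network of bandits insure privacy of end-users. arXiv:1602.03779, 2016.
2. L. Sweeney. k-anonymity: a model for protecting privacy. *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, 2002.
3. E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
4. S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
5. E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. *NIPS*, 2013.
6. C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.
7. R. Féraud, R. Alami, R. Laroche. Decentralized exploration in multi-armed bandits. *ICML*, 2019.
8. A. Rio, M. Barlier, I. Colin, M. Soare. Multi-agent best arm identification with private communications. *ICML*, 2023.
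9. R. Ciucanu, P. Lafourcade, M. Lombard-Platet, M. Soare. Secure best arm identification in multi-armed bandits. *ISPEC*, 2019.
10. J. N. Tsitsiklis, K. Xu, Z. Xu. Private sequential learning. *COLT*, 2018.
11. A. Cohen, O. Günlü. Secure best arm identification in the presence of a copycat. arXiv:2507.18975, 2025.
12. U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.
13. H. Tyagi, P. Narayan, P. Gupta. When is a function securely computable? *IEEE Trans. Inf. Theory*, 2011.
14. G. R. Kurri, V. Narayanan, V. M. Prabhakaran, K. R. Sahasranand. Secure distributed hypothesis testing. arXiv:2605.29760, 2026.
15. I. Issa, A. B. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.
16. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
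17. M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
18. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
19. A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.
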